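# Normalized Gradient Descent with Cyclic Momentum for Acceleration without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic normalized gradient descent with momentum (SNGM) moves along a predetermined linear combination of normalized gradients, so it can be run without knowing the smoothness constant $L$. On smooth convex problems, however, the known guarantees for such updates decay only as $1/T$ in the number $T$ of rounds, even with exact gradients. Faster methods use gradient magnitudes, searches or other feedback. In this paper, we show that feedback is not necessary for acceleration. We equip SNGM with Nesterov's lookahead, a constant learning rate and a cyclic momentum schedule that is fixed in advance and does not depend on $L$. For every $L$-smooth convex function with initial distance at most $R$, the last iterate has gradient norm $\tilde{\mathcal O}(LR/T^{6/5})$ and objective gap $\tilde{\mathcal O}(LR^2/T^{6/5})$. The gradient bound also holds with high probability for mini-batches of polynomial size.

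**Keywords:** convex problems, large-batch training, normalized gradient descent, momentum, acceleration

## 1 Introduction

Training a model on a data set $\mathcal D$ leads to the problem
$$\min_{w\in\mathbb R^d}F(w)=\frac1{|\mathcal D|}\sum_{i\in\mathcal D}f_i(w).$$
In large-batch training, each mini-batch gradient $g_t$ is computed in parallel, and the cost of interest is the number $T$ of sequential rounds. For this setting, Zhao, Shi, Xie and Li [1] proposed SNGM:
$$n_t=g_t/\|g_t\|,\qquad u_{t+1}=\beta u_t+n_t,\qquad w_{t+1}=w_t-\eta u_{t+1}.\tag{1}$$
Its main attraction is that the smoothness constant does not restrict its parameters. Because normalization comes before momentum, the iterates have the form
$$w_t=w_0-\sum_{k<t}c_{t,k}\,n_k,\tag{2}$$
where the numbers $c_{t,k}$ are fixed before the run. We call a method of the form (2) *feedback-free*.

For a given effective step $\eta/(1-\beta)$, the bounds in [1] only get worse as $\beta$ grows. Yet the classical purpose of momentum is to reduce the number of rounds on convex problems [2]. This suggests the following question: *can momentum accelerate a feedback-free method?* The obstacle is that Nesterov's analysis ties the step size to the momentum, whereas (2) multiplies each gradient by the uncontrolled factor $1/\|g_t\|$.

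Normalized gradient descent attains an objective gap of $\mathcal O(LR^2/T)$ without knowledge of $L$ [3–6], and its last iterate is studied in [7]. To our knowledge, $1/T$ is the best rate previously proved for a method of the form (2) on general smooth convex functions. Faster methods use more information. Nesterov's method [2] and the silver step sizes [8] have predetermined coefficients, but they use unnormalized gradients and need $L$. The accelerated method in [6] uses function values and a line search. The methods in [9, 10] dispense with gradient magnitudes, but choose their steps by comparing function values.

We answer the question affirmatively. The main contributions are as follows:

- We give a feedback-free method whose last iterate is $\epsilon$-stationary after $\tilde{\mathcal O}((LR/\epsilon)^{5/6})$ rounds, in any dimension. SNGM with a fixed $\beta$ needs $\Omega(LR/\epsilon)$ rounds.
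- We give one infinite schedule, depending on none of $L$, $R$ and $T$, that attains the exponent $6/5$ on every smooth convex function with a minimizer.
- For strongly convex functions with condition number $\kappa$, we obtain linear convergence with $\tilde{\mathcal O}(\kappa^{5/6})$ rounds per halving of the distance.

We do not prove that the exponent $6/5$ is optimal. The absolute constants are large, so the result concerns worst-case rates and is not a tuning recommendation.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $X^*$ for the set of minimizers and $F^*$ for the minimum. The notation $\tilde{\mathcal O}$ hides logarithms. We set $n_t=0$ if $g_t=0$, and define
$$r(x)=\|\nabla F(x)\|,\qquad \mathcal G(s)=\{x:r(x)\le s\},\qquad D(x,p)=F(x)-F(p)-\langle\nabla F(p),x-p\rangle .$$

**Assumption 1.** $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $\operatorname{dist}(w_0,X^*)\le R$.

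**Assumption 2.** With batch size $B$, conditionally on the past, $\mathbb E\|g_t-\nabla F(w_t)\|^2\le\sigma^2/B$.

Assumption 1 holds throughout. Gradients are called *exact* if $g_t=\nabla F(w_t)$ for all $t$. We use the standard inequalities [3, Theorem 2.1.5]
$$\frac1{2L}\|\nabla F(x)-\nabla F(p)\|^2\le D(x,p)\le\frac L2\|x-p\|^2.\tag{3}$$
For $h>0$, the proximal equation $a^++h\nabla F(a^+)=a$ has a unique solution $a^+$, which is continuous in $h$. Monotonicity of $\nabla F$ gives $r(a^+)\le r(a)$.

The next lemma says that one nearby point with a small gradient limits the long-range slope of $F$. It is a static counterpart of the regularizing estimate for convex gradient flows [11, Chapter 4].

**Lemma 1.** For all $p,x$ and $s>0$,
$$F(p)-F(x)\le s\|x-p\|+\operatorname{dist}(p,\mathcal G(s))\sqrt{(r(p)^2-s^2)_+}.$$

The proof is in Appendix A.

## 3 Relationship between Learning Rate and Number of Rounds in SNGM

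A small learning rate prevents SNGM from reaching the minimizer, and a large one makes it oscillate. The following elementary bound serves as our baseline.

**Proposition 1.** For every $\eta>0$, $\beta\in[0,1)$ and $T\ge1$, there is an instance on $\mathbb R^2$ on which (1), with $u_0=0$ and exact gradients, satisfies
$$\min_{t\le T}\|\nabla F(w_t)\|\ge\frac{(1-\beta)LR}{8T}.$$

The proof is in Appendix B. Hence, for a fixed $\beta$, no learning rate or batch size improves on $1/T$. Our aim is to reach gradient norm $\mathcal O(L\eta)$ while moving polynomially faster than $\eta$ per round.

## 4 Normalized Gradient Descent with Cyclic Momentum

The schedule is determined by one integer $J\ge3$. Let $A=2^{40}$ and
$$N=2^J,\quad P=A^2JN^3,\quad Q=AJN^2,\quad K=N^3P,\quad T=(3J+1)PQ .\tag{4}$$
A *cycle* consists of the following stages:

- stage $0$: $(J+1)P$ iterations with $\beta_t=0$;
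- stage $j$, for $j=1,\dots,J$: $P$ iterations with $\beta_t=1-2^{-j}$.

We run $Q$ cycles and then $JPQ$ iterations with $\beta_t=0$. We also set $\beta_t=0$ for $t\ge T$.

> **Algorithm 1** (SNGM with cyclic momentum)
>
> Input: $w_0$, $\eta>0$, $J\ge3$. Set $u_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Compute a mini-batch gradient $g_t$ at $w_t$, and set $n_t=g_t/\|g_t\|$.
> 2. Set $u_{t+1}=\beta_tu_t+n_t$.
> 3. Set $w_{t+1}=w_t-\eta\,(n_t+\beta_{t+1}u_{t+1})$.
>
> Output: $w_T$.

### 4.1 Comparison with SNGM

Algorithm 1 has the form (2), and it uses one buffer and one gradient per round, as SNGM does. It differs from (1) in the schedule and in Step 3, which is Nesterov's lookahead. The proof uses both changes.

### 4.2 Comparison with Unnormalized Momentum

Increasing momentum schedules [12] and scheduled restarts [13] are known for unnormalized gradients. The stabilizing effect of the lookahead is known as gradient correction [14].

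With unnormalized gradients, however, no fixed coefficients can give a guarantee like ours for all $L$. On $F(w)=Lw^2/2$, the ratio $w_T/w_0$ would be a polynomial in $L$ that tends to $1$ as $L\to0$.

## 5 Convergence Analysis

We first introduce auxiliary variables. The sequence $z_t$ adapts the one in [1, Lemma 3] to a varying momentum. Let $M_{-1}=1$ and
$$M_t=1+\beta_tM_{t-1},\qquad \gamma_t=1+\beta_{t+1}+\beta_{t+1}\beta_{t+2}+\cdots,$$
$$m_t=u_t/M_{t-1},\qquad e_t=n_t-m_t,\qquad y_t=w_t+\eta M_tm_t,\qquad z_t=w_t-\eta\beta_t(\gamma_t-1)u_t .$$

**Lemma 2.** We have $\|m_t\|\le1$, $\;1\le M_t,\gamma_t\le N$, and
$$m_{t+1}=m_t+\frac{e_t}{M_t},\qquad y_{t+1}=w_t-\eta\Big(1-\frac1{M_t}\Big)e_t,\qquad z_{t+1}=z_t-\eta\gamma_tn_t.$$
Moreover, $\|w_t-z_t\|+\eta\gamma_t\le\eta NM_t$. In stage $j\ge1$, $M_t\ge M_{t-1}$ and $2^{j-2}\le M_t\le2^j$.

The proof is in Appendix C.

### 5.1 Convex Objective Function

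**Theorem 1.** Run Algorithm 1 with $\eta\ge R/K$. If $\|g_t-\nabla F(w_t)\|\le L\eta/T$ for all $t<T$, then
$$\|\nabla F(w_T)\|\le2^{32}L\eta .$$
With exact gradients and any $\eta>0$, we also have $\operatorname{dist}(w_T,X^*)\le\operatorname{dist}(w_0,X^*)+\eta K/N^2$.

The proof is in Appendix H and uses the lemmas of Section 6.

**Corollary 1.** Let $\eta=R/K$. With exact gradients,
$$\|\nabla F(w_T)\|=\mathcal O\Big(\frac{LR\log^{13/5}T}{T^{6/5}}\Big),\qquad F(w_T)-F^*=\mathcal O\Big(\frac{LR^2\log^{13/5}T}{T^{6/5}}\Big).$$
Under Assumption 2, the first bound holds with probability at least $1-\alpha$ if $B\ge\sigma^2T^3/(\alpha L^2\eta^2)$.

*Proof.* By (4), $T=\Theta(J^3N^5)$ and $K=\Theta(JN^6)$, which gives the first bound. The second follows from convexity and $\operatorname{dist}(w_T,X^*)\le2R$. The last claim follows from Chebyshev's inequality and a union bound. ∎

**Corollary 2.** Run Algorithm 1 with exact gradients for $J=3,4,\dots$ in succession, using $\eta=64^{-J}$ and starting each run at the previous output. Then there is a $T_0$, depending only on $R$, such that after any total number $T\ge T_0$ of rounds,
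$$\min_{t\le T}\|\nabla F(w_t)\|=\mathcal O\big(L\,T^{-6/5}\log^{18/5}T\big).$$

*Proof.* Run $J$ increases the distance to $X^*$ by at most $A^2J4^{-J}$, which is summable. Since $\eta K=A^2J\to\infty$, Theorem 1 applies to all runs from some index on, and this index depends only on $R$. Each such run ends at time $\Theta(J^332^J)$ with gradient norm $\mathcal O(L64^{-J})$. ∎

**Table 1.** Guarantees for smooth convex functions with exact gradients.

| Method | Uses gradient magnitudes | Needs $L$ | Objective gap |
|---|---|---|---|
| Normalized gradient descent [3–6] | no | no | $\mathcal O(LR^2/T)$ |
| Algorithm 1 | no | no | $\tilde{\mathcal O}(LR^2/T^{6/5})$ |
| Nesterov's method [2] | yes | yes | $\mathcal O(LR^2/T^2)$ |

**Remark 1.** The batch size in Corollary 1 is polynomial but crude. The gain is in the number of rounds, and we claim none in the total number of gradient computations.

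### 5.2 Strongly Convex Objective Function

**Corollary 3.** Let $F$ also be $\mu$-strongly convex, let $\kappa=L/\mu$, and let $J\ge 3$ be the smallest integer with $K\ge2^{33}\kappa$. Repeat Algorithm 1 with exact gradients, starting with $\eta=R/K$ and halving $\eta$ after each run. Each run takes $\tilde{\mathcal O}(\kappa^{5/6})$ rounds, and after $i$ runs the distance to the minimizer is at most $2^{-i}R$.

*Proof.* After one run the distance is at most $\|\nabla F(w_T)\|/\mu\le2^{32}\kappa R/K\le R/2$. The claim follows by induction. ∎

## 6 Momentum Fails in Only a Few Cycles

Normalization is harmless at momentum $1-1/N$ as long as the gradient norm along the path is nearly constant. Otherwise we lose control of the momentum until the next cycle. We show that such a failure does limited damage, and that it reveals a nearby point with a smaller gradient. This can happen only $\tilde{\mathcal O}(N^2)$ times.

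**Rescaling.** Let $\ell=2^{-31}$ and $\zeta=1/T$. Replacing $F$ by $\ell F(\eta\,\cdot)/(L\eta^2)$, we assume in this section and in Appendices D–H that
$$\eta=1,\qquad L=\ell .$$
The error hypothesis of Theorem 1 then gives
$$r(w_t)\ge1\ \Longrightarrow\ \|n_t\|=1\ \text{ and }\ \|n_t-\bar n_t\|\le\zeta,\qquad\text{where }\bar n_t=\nabla F(w_t)/r(w_t).\tag{5}$$
The goal becomes $r(w_T)\le2$.

Let $t_k=k(2J+1)P$, so that cycle $k$ runs from $t_k$ to $t_{k+1}$. Define
$$V=4\sqrt{N^3P},\qquad V'=5NP/\sqrt A,\qquad \delta_j=2^{-26}4^{-j}.$$
Substituting (4) gives
$$24N^3\le V\le\frac{4P}A,\qquad 2V\le V'\le\frac{NP}{128},\qquad 2V'\le\ell^{-J},\qquad P\zeta\le\frac{\delta_J}8.\tag{6}$$

The first lemma bounds the damage and needs no stability of the momentum. Its proof compares explicit steps with proximal steps, a classical device (see [15]).

**Lemma 3.** Let $\mathcal A=\mathcal G(s)$ with $s\ge1$, and let $t\le t'\le T$. Then
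$$\operatorname{dist}(z_{t'},\mathcal A)\le\operatorname{dist}(z_t,\mathcal A)+V'.$$
If $t,t'\in[t_k,t_{k+1}]$ for some $k<Q$, then $V'$ can be replaced by $V$. The same holds for any nonempty sublevel set $\mathcal A$ of $F$, provided that gradients are exact or $r(w_\tau)\ge1$ for $t\le\tau<t'$.

The second lemma describes recovery without momentum.

**Lemma 4.** Let $s\ge1$, $W\le\ell^{-J}$ and $P'\ge2W/\ell$. Suppose that $JP'$ consecutive steps have the form $w_{t+1}=w_t-n_t$, and that $\operatorname{dist}(w_t,\mathcal G(s))\le W$ throughout. Then the final point has gradient norm at most $(1+6\ell)s$.

The main tool is a potential that acts as the gradient norm of the state $(y_t,m_t)$. With $\hat M_t=\max\{M_{t-1},M_t\}$, define
$$\mathcal E_t(s,p)=\frac{2D(y_t,p)}{3\hat M_t^2s}+\frac12\Big\|m_t-\frac{\nabla F(p)}s\Big\|^2+\frac{r(p)^2}{s^2},\qquad S_t=\inf\Big\{s>0:\ \inf_p\mathcal E_t(s,p)\le1\Big\}.$$

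**Lemma 5.** Suppose that $r\ge\underline s\ge1$ on the ball of radius $6N^2$ around $y_t$.

(a) We have $\underline s\le S_t<\infty$, and there is a point $p$ with $\mathcal E_t(S_t,p)=1$ and $\|p-y_t\|\le6\hat M_t^2$.

(b) Suppose also that $\beta_t>0$ and $\ln(S_t/\underline s)\le2^{-24}/M_t^2$. Then $r(y_t)\le\frac32S_t$, and there is $Z_t\ge0$ such that $\|e_t\|^2\le4Z_t+\zeta$ and
$$\ln S_{t+1}\le\ln S_t-\frac{Z_t}{60M_t^2}+\zeta,\tag{7}$$
$$F(y_t)-F(y_{t+1})\ge S_tM_t\Big(1-\frac{1-\|m_t\|^2}2-7Z_t-2\zeta\Big).\tag{8}$$

For $k=0,\dots,Q$, let
$$s_k=\min\{r(p):\|p-w_{t_k}\|\le2V\}.$$
Call cycle $k$ *regular* if $s_{k+1}\ge e^{-\delta_J}s_k$. An irregular cycle lowers $s_k$ by definition. The last lemma shows that a regular cycle descends at a speed of order $N$.

**Lemma 6.** Let cycle $k$ be regular, with $s_k,s_{k+1}>1$, and let $t'=t_{k+1}-P$. Then
$$s_{k+1}\le e^{\delta_J}s_k,\qquad r(y_{t'})\le2s_k,\qquad F(y_{t'})-F(y_{t_{k+1}})\ge s_kNP/16 .$$

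Lemmas 3–6 are proved in Appendices D–G.

**Remark 2.** These lemmas explain the exponent. A cycle can cause a drift of order $\sqrt{N^3P}$, and the next cycle can repair a drift of order $P$. Hence we need $P\gtrsim N^3$. Up to logarithms, $N^2$ cycles then take $N^5$ rounds and cover a distance of $N^6$.

## 7 Conclusion

We have shown that a fixed linear combination of normalized gradients can converge faster than $1/T$ on all smooth convex functions. It suffices to add a lookahead and a cyclic momentum schedule to SNGM, and the schedule does not depend on $L$. The optimal exponent for feedback-free methods lies between $6/5$ and the first-order limit $2$ [3]. We leave its exact value open.

## Appendix A Proof of Lemma 1

If $r(p)\le s$, the claim follows from convexity. Otherwise let $a$ be a point of $\mathcal G(s)$ nearest to $p$, and put $g=\nabla F(p)$, $g'=\nabla F(a)$ and $\Delta=\sqrt{\|g\|^2-s^2}$. Convexity gives
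$$F(x)\ge F(p)+\langle g,x-p\rangle,$$
$$F(x)\ge F(a)+\langle g',x-a\rangle\ge F(p)+\langle g',x-p\rangle+\langle g-g',a-p\rangle .$$
Average these with weights $1-\lambda$ and $\lambda=\min\{1,\Delta^2/\|g-g'\|^2\}$. The claim follows because $\lambda\|g-g'\|\le\Delta$ and
$$\|(1-\lambda)g+\lambda g'\|^2=(1-\lambda)\|g\|^2+\lambda\|g'\|^2-\lambda(1-\lambda)\|g-g'\|^2\le s^2.\qquad∎$$

## Appendix B Proof of Proposition 1

Each step has length at most $\eta/(1-\beta)$. If $\eta T/(1-\beta)\le R/2$, take $F(w)=\frac L2\|w\|^2$ and $\|w_0\|=R$.

Otherwise let $\lambda=\min\{\eta/4,R/2\}\ge(1-\beta)R/(8T)$, and let $C$ be the closed upper half-disc of radius $\lambda$. Define
$$F(w)=L\max_{c\in C}\big(\langle c,w\rangle-\tfrac12\|c\|^2\big).$$
Then $\nabla F=L\operatorname{Proj}_C$, so $F$ is convex and $L$-smooth, and $0$ is a minimizer.

Let $b=1/(1+\beta)$ and $w_0=2\lambda(b,\sqrt{1-b^2})$, so that $n_0=(b,\sqrt{1-b^2})$. Induction shows the following for $t\ge1$:

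- the second coordinate of $w_t$ is nonpositive;
- the first coordinate of $w_t$ is $2\lambda b\ge\lambda$ for even $t$, and $(2\lambda-\eta)b\le-\lambda$ for odd $t$;
- $n_t=((-1)^t,0)$, and the first coordinate of $u_{t+1}$ is $(-1)^tb$.

Hence $r(w_t)=L\lambda$ for all $t$. ∎

## Appendix C Proof of Lemma 2

The bounds on $M_t$ and $\gamma_t$ follow from $0\le\beta_t\le1-1/N$. Since $\beta_tu_t=(M_t-1)m_t$, we get $m_{t+1}=m_t+e_t/M_t$, and hence $\|m_t\|\le1$. The same identity gives $w_{t+1}=w_t-\eta n_t-\eta(M_{t+1}-1)m_{t+1}$, which is the formula for $y_{t+1}$.

Using $\beta_{t+1}\gamma_{t+1}=\gamma_t-1$, we obtain
$$z_{t+1}=w_t-\eta n_t-\eta(\gamma_t-1)u_{t+1}=z_t-\eta\gamma_tn_t .$$
Also, $\|w_t-z_t\|/\eta+\gamma_t\le(\gamma_t-1)(M_t-1)+\gamma_t\le\gamma_tM_t$.

In stage $j\geq1$, $2^j-M_t=(1-2^{-j})(2^j-M_{t-1})$. So $M_t$ increases and stays below $2^j$. Since $P\ge2^j$, it ends the stage above $2^{j-1}$, which gives the lower bound in the next stage. ∎

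## Appendix D Proof of Lemma 3

Let $d_\tau=\max\{N^2,\operatorname{dist}(z_\tau,\mathcal A)\}$. We claim that
$$d_{\tau+1}\le\sqrt{d_\tau^2+4N^2M_\tau}+N\zeta.\tag{9}$$
If $w_\tau\in\mathcal A$, this follows from $\|z_{\tau+1}-w_\tau\|\le N^2$.

Otherwise put $\bar z=z_\tau-\gamma_\tau\bar n_\tau$. By (5) or exactness, $\|z_{\tau+1}-\bar z\|\le N\zeta$. By Lemma 2, $\|\bar z-w_\tau\|\le NM_\tau$. Let $a\in\mathcal A$ be nearest to $z_\tau$, and define $a^+$ and $\Gamma$ as follows.

- If $\mathcal A=\mathcal G(s)$, let $h=\gamma_\tau/r(w_\tau)$, let $a^++h\nabla F(a^+)=a$, and set $\Gamma=h(\nabla F(w_\tau)-\nabla F(a^+))$. Here $r(a^+)\le s<r(w_\tau)$.
- If $\mathcal A$ is a sublevel set, let $a^+=a$ and $\Gamma=\gamma_\tau\bar n_\tau$.

In both cases $a^+\in\mathcal A$, $\|\Gamma\|\le2N$ and $z_\tau-a=\bar z-a^++\Gamma$. Convexity gives $\langle\Gamma,w_\tau-a^+\rangle\ge0$. Therefore
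$$\|z_\tau-a\|^2\ge\|\bar z-a^+\|^2+2\langle\Gamma,\bar z-w_\tau\rangle\ge\|\bar z-a^+\|^2-4N^2M_\tau,$$
which proves (9).

The map $x\mapsto\sqrt{x^2+c}$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $T\zeta=1$. Iterating (9) thus gives
$$\operatorname{dist}(z_{t'},\mathcal A)\le\operatorname{dist}(z_t,\mathcal A)+2N^2+2N\Big(\sum_{t\le\tau<t'}M_\tau\Big)^{1/2}.$$
The sum is at most $3NP$ over one cycle and at most $4NPQ$ over the whole run. Since $\sqrt{N^3PQ}=NP/\sqrt A$, the increase is at most $V$ and $V'$, respectively. ∎

## Appendix E Proof of Lemma 4

Write $r_t=r(w_t)$. If $r_t<1$, then $r_{t+1}\le1+\ell$.

If $r_t\ge1$, then $w_t-\bar n_t$ is a gradient step of size $1/r_t\le1/\ell$. By cocoercivity, which follows from (3), such a step does not increase the gradient norm. With (3) and (5), we get
$$r_{t+1}\le r_t+\ell\zeta,\qquad F(w_t)-F(w_{t+1})\ge(1-\ell)r_t .$$

Consider a block of $P'$ steps, with initial gradient norm $r$ and final gradient norm $r'$. If some step of the block starts with $r_t<1$, then $r'\le1+2\ell$. Otherwise $r_t\ge r'-\ell$ throughout the block, and Lemma 1 gives
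$$(1-\ell)(r'-\ell)P'\le sP'+Wr .$$
In both cases $r'\le(1+3\ell)s+\ell r$, and hence
$$r'-(1+5\ell)s\le\ell\big(r-(1+5\ell)s\big).$$
The first block starts with $r\le s+\ell W$. After $J$ blocks, the gradient norm is therefore at most $(1+5\ell)s+\ell^{J+1}W\le(1+6\ell)s$. ∎

## Appendix F Proof of Lemma 5

We drop the index $t$, write a superscript $+$ for the index $t+1$, and put $M=\hat M_t$. In part (b), $M=M_t$ by Lemma 2.

**Part (a).** For $s>0$, let $p$ solve the proximal equation
$$y-p=\tfrac32M^2(3q-m),\qquad q=\nabla F(p)/s.\tag{10}$$
For any $p'$, with $q'=\nabla F(p')/s$, we have
$$D(y,p')-D(y,p)=D(p,p')-s\langle q'-q,y-p\rangle.$$
The convex function $q\mapsto\frac12\|m-q\|^2+\|q\|^2$ has gradient $3q-m$. By (10), the linear terms in $\mathcal E_t(s,p')-\mathcal E_t(s,p)$ cancel. Hence $p$ minimizes $\mathcal E_t(s,\cdot)$, and the minimum is continuous in $s$.

Testing a point of $X^*$ shows that the minimum is below $1$ for large $s$. Whenever it is at most $1$, we have $\|q\|\le1$, so $\|p-y\|\le6M^2$ and $s\ge r(p)\ge\underline s$. Thus $\underline s\le S_t<\infty$. By continuity, the minimum equals $1$ at $s=S_t$.

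**Part (b).** Fix $s=S_t$ and the corresponding $p,q$. The function $h=D(\cdot,p)/s$ is convex and $\ell$-smooth, with minimum $h(p)=0$. Put $\nu=2^{-11}$ and
$$v=m-q,\qquad G=\nabla h(w),\qquad H=\langle G,w-p\rangle,\qquad Z=\frac{h(y)+H}M+M\|v\|^2+\|G\|^2 .$$
Convexity and (3) give $h(w)\le H$, $\|G\|^2\le2\ell h(w)$ and $\|G\|^2\le\ell H$.

*Step 1: the deviations are small.* Since $\mathcal E_t(s,p)=1$ and $\|q\|\ge\underline s/s$,
$$\frac{2h(y)}{3M^2}+\frac12\|v\|^2=1-\|q\|^2\le\frac{\nu^2}{2M^2}.\tag{11}$$
Hence $\|v\|\le\nu/M$ and $h(y)\le\nu^2$. In particular, $r(y)\le s(1+\sqrt{2\ell h(y)})\le\frac32s$.

From $w-y=-M(q+v)$ and (10), we get $w-p=(3M^2-M)q-(\frac32M^2+M)v$. Therefore
$$(3M-1)\langle G,q\rangle=H/M+(\tfrac32M+1)\langle G,v\rangle.\tag{12}$$
It follows that
$$h(w)\le h(y)+\langle G,w-y\rangle=h(y)-\frac H{3M-1}-\frac{9M^2}{2(3M-1)}\langle G,v\rangle .$$
Average this with $h(w)\le H$, giving the latter weight $1/(6M)$. We obtain
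$$h(w)\le h(y)-\frac{h(y)+H}{6M}-\big(\tfrac32M+\chi\big)\langle G,v\rangle,\qquad\chi=\frac{3M}{4(3M-1)}\le\frac38.\tag{13}$$
Thus $\|G\|^2\le2\ell(\nu^2+2\nu\|G\|)$, which forces $\|G\|\le\nu$.

*Step 2: the normalization error is of second order.* Let $b=n-\nabla F(w)/s=n-q-G$, so that $e=G-v+b$. By (12),
$$2|\langle G,q\rangle|\le H/M+\tfrac54(\|G\|^2+\|v\|^2).$$
Together with (11), this gives
$$\big|\|q+G\|-1\big|\le\big|\|q+G\|^2-1\big|\le1-\|q\|^2+2|\langle G,q\rangle|+\|G\|^2\le3Z .$$
The left side is also at most $1-\|q\|+\|G\|\le2\nu$. Since $\|w-y\|\le N$, we have $r(w)\ge1$, so (5) applies. Hence
$$\|b\|\le\min\{3Z+\zeta,\ 3\nu\},\qquad\|e\|^2\le3(\|G\|^2+\|v\|^2+\|b\|^2)\le4Z+\zeta.\tag{14}$$

*Step 3: the energy decreases.* Let $\Delta=\frac32M^2(\mathcal E_{t+1}(s,p)-1)$. By Lemma 2, smoothness of $h$, and $\hat M_{t+1}\ge M$,
$$\Delta\le h(w)-h(y)-\big(1-\tfrac1M\big)\langle G,e\rangle+\tfrac32M\langle v,e\rangle+\big(\tfrac34+\tfrac\ell2\big)\|e\|^2 .$$
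Insert (13) and $e=G-v+b$. The two terms $\pm\frac32M\langle G,v\rangle$ cancel. The terms containing $b$ total at most $10\nu\|b\|$. The remaining terms are
$$-\frac{h(y)+H}{6M}-\Big(\frac{3M}2-\frac34-\frac\ell2\Big)\|v\|^2-\Big(\frac14-\frac1M-\frac\ell2\Big)\|G\|^2-\Big(\frac12+\frac1M+\chi+\ell\Big)\langle G,v\rangle .$$
The last term is at most $2\|G\|\|v\|\le\frac M4\|v\|^2+\frac4M\|G\|^2$. Also, $\frac5M\|G\|^2\le5\ell H/M$. So the displayed expression is at most $-Z/7$. By (14),
$$\Delta\le-Z/7+10\nu(3Z+\zeta)\le-Z/8+\zeta .$$

*Step 4: proof of (7).* With $c=2h(y^+)/(3\hat M_{t+1}^2)$, let
$$\psi(\theta)=\mathcal E_{t+1}(\exp(-\theta)s,p)=c\exp(\theta)+\tfrac12\|m^+-\exp(\theta)q\|^2+\exp(2\theta)\|q\|^2.$$
Step 3 gives
$$c+\|q\|^2\le\psi(0)\le1+\zeta-\frac Z{12M^2}.$$
By (11), $\|q\|^2\ge0.99$ and $c+Z/(12M^2)\le0.01$. Hence, for $|\theta|\le0.1$,
$$\psi'(\theta)=\exp(\theta)\big(c-\langle m^+,q\rangle+3\exp(\theta)\|q\|^2\big)\in[1,5].$$
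Therefore $\psi\big(-\zeta+Z/(60M^2)\big)\le1$, which is (7).

*Step 5: proof of (8).* By Lemma 2, $(y-y^+)/M$ is a convex combination of $m$ and $n$. Hence
$$\|y-y^+\|\le M,\qquad\langle n,y-y^+\rangle\ge M\langle n,m\rangle=M\Big(1-\frac{1-\|m\|^2}2-\frac{\|e\|^2}2\Big).\tag{15}$$
Convexity and smoothness at $w$ give
$$\frac{F(y)-F(y^+)}s\ge\langle n-b,y-y^+\rangle-\frac\ell2\|e\|^2.$$
Now (8) follows from (14) and (15). ∎

## Appendix G Proof of Lemma 6

Write $s=s_k$ and $W=4V$. Let $\mathcal T_k$ be the set of points within $6N^2$ of some $y_t$ with $t_k\le t\le t_{k+1}$. It contains the corresponding iterates $w_t$.

By Lemma 2, $\|y_t-z_t\|\le2N^2$. So each $p\in\mathcal T_k$ is within $8N^2\le V$ of some $z_t$ in the cycle. Also, $z_t=w_t$ at both ends of the cycle. Applying Lemma 3 to $\mathcal G(s)$ and to $\mathcal G(\max\{1,r(p)\})$, we obtain
$$\operatorname{dist}(p,\mathcal G(s))\le W,\qquad r(p)\ge s_{k+1}\qquad\text{for all }p\in\mathcal T_k.\tag{16}$$
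This uses only $s_k,s_{k+1}>1$, and not regularity. We may therefore use Lemma 5 with $\underline s=s_{k+1}$.

We prove by induction on $j\geq1$ that $\ln(S_t/s)\le\delta_j$ at the first index $t$ of stage $j$.

**Base case.** At the first index $t$ of stage 1, we have $y_t=w_{t-1}$ and $m_t=n_{t-1}$. At least $JP$ steps without momentum lead to $w_{t-1}$. By (6), (16) and Lemma 4 with $P'=P$, we get $r(y_t)\le(1+6\ell)s$. Moreover, (5) gives
$$\mathcal E_t\Big(\frac{r(y_t)}{1-\ell},\,y_t\Big)\le\tfrac12(\ell+\zeta)^2+(1-\ell)^2\le1.$$
Thus $\ln(S_t/s)\le8\ell=\delta_1$.

**Induction step.** Let stage $j$ consist of the indices $t'\le t<t''=t'+P$, and suppose that $\ln(S_{t'}/s)\le\delta_j$. All sums below run over this stage.

By regularity and repeated use of (7),
$$\ln(S_t/s_{k+1})\le\delta_j+\delta_J+P\zeta\le3\delta_j\le2^{-24}/M_t^2 .$$
So Lemma 5(b) applies at every step of the stage, and $s/2\le S_t\le\frac43s$. Summing (7) and using $S_{t''}\ge s_{k+1}$, we get
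$$\sum Z_t\le60\cdot4^j\cdot3\delta_j,\qquad\text{and hence}\qquad\sum(9Z_t+3\zeta)\le\tfrac12 .\tag{17}$$

We first bound the descent from below. Let $\vartheta_t=1-\|m_t\|^2\in[0,1]$. The recursion for $m_t$ and $\|n_t\|=1$ give
$$\vartheta_t/M_t\le\vartheta_t-\vartheta_{t+1}+\|e_t\|^2 .$$
Hence $\sum M_t\vartheta_t\le4^j\big(1+\sum(4Z_t+\zeta)\big)$. Put $S_{\min}=\min_{t'\le t<t''}S_t$ and $\Lambda=\sum M_t\ge2^jP/4$. By (17), the bracket in (8) is nonnegative, and summing (8) gives
$$F(y_{t'})-F(y_{t''})\ge S_{\min}(\Lambda-4^j).\tag{18}$$

Next we bound the descent from above. Let $p$ be the point of Lemma 5(a) at time $t'$. Then $p\in\mathcal T_k$, $r(p)\le S_{t'}$, and
$$F(y_{t'})-F(p)\le D(y_{t'},p)+r(p)\|y_{t'}-p\|\le\big(\tfrac32+6\big)4^jS_{t'}\le15\cdot4^js .$$
By (15), $\|p-y_{t''}\|\le\Lambda+6\cdot4^j$. Also, $S_{t'}^2-s^2\le(e^{2\delta_j}-1)s^2\le4^{-j}s^2$. So Lemma 1 and (16) give
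$$F(p)-F(y_{t''})\le s\big(\Lambda+6\cdot4^j+2^{-j}W\big).$$
Comparing these two bounds with (18), and using (6), we obtain
$$\frac{S_{\min}}s-1\le\frac{23\cdot4^j+2^{-j}W}\Lambda\le\frac{8W}{4^jP}\le\frac{128}{4^jA}\le\frac{\delta_j}8 .$$
By (7), $\ln(S_{t''}/s)\le\delta_j/8+P\zeta\le\delta_{j+1}$. This completes the induction.

For $j=J$ we have $t''=t_{k+1}$. Then $s_{k+1}\le S_{t''}\le e^{\delta_J}s$ and $r(y_{t'})\le\frac32S_{t'}\le2s$. Finally, (18) gives a descent of at least $\frac s2(NP/4-N^2)\ge sNP/16$. ∎

## Appendix H Proof of Theorem 1

Since $z_0=w_0$, $z_T=w_T$ and $V'\le NP=K/N^2$, the distance bound is Lemma 3 with $\mathcal A=X^*$.

For the gradient bound, we have $\operatorname{dist}(w_0,X^*)\le K$ in rescaled units. We first show that $s_k\le1$ for some $k\le Q$.

Suppose that this is false. By (16), $r(w_t)>1$ and $r(y_t)>1$ for all $t\le t_Q$. So Lemma 3 applies to sublevel sets up to time $t_Q$. In particular, for $t\le t_Q$,
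$$\operatorname{dist}(y_t,X^*)\le K+V'+2N^2\le2K,$$
and (3) gives $1\le F(y_t)-F^*\le K^2$.

**Counting regular cycles.** Let $\phi_k=F(y_{t_{k+1}})-F^*$. Let $i<k$ be two regular cycles, and let $t'=t_{k+1}-P$.

By Lemma 3, $y_{t'}$ is within $V'+4N^2\le NP/64$ of the sublevel set $\{F\le F^*+\phi_i\}$. Since $r(y_{t'})\le2s_k$, convexity gives
$$F(y_{t'})-F^*\le\min\{\phi_i+s_kNP/32,\ 4s_kK\}.$$
By Lemma 6, $\phi_k\le\phi_i-s_kNP/32$ and $\phi_k\le4s_kK$. As $K=N^3P$, it follows that
$$\phi_i\ge\Big(1+\frac1{128N^2}\Big)\phi_k .$$
All the $\phi_k$ lie in $[1,K^2]$. Hence the number $Q_1$ of regular cycles is at most $513N^2\ln K$.

**Counting all cycles.** A regular cycle raises $\ln s_k$ by at most $\delta_J$, and any other cycle lowers it by more than $\delta_J$. Since $s_0\le K$,
$$0<\ln s_Q\le\ln K+\delta_J(2Q_1-Q).$$
Using $\ln K\le32J$, we get
$$Q\le2Q_1+2^{26}N^2\ln K\le2^{27}N^2\ln K\le2^{32}JN^2.$$
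This contradicts $Q=2^{40}JN^2$.

**The final phase.** Therefore $s_k\le1$ for some $k\le Q$. For $t_Q\le t\le T$ we have $z_t=w_t$, so Lemma 3 gives
$$\operatorname{dist}(w_t,\mathcal G(1))\le2V+V'\le2V'.$$
By (6), Lemma 4 applies to the last $JPQ$ steps with $s=1$, $W=2V'$ and $P'=PQ$. It gives $r(w_T)\le1+6\ell\le2$. Undoing the rescaling, we conclude that
$$\|\nabla F(w_T)\|\le2L\eta/\ell=2^{32}L\eta .\qquad∎$$
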